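# $L_{q<1}$ vs $L_1$-Norm Regularisation When the Irrelevant Features Really Are Exponentially Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which $L_q$ regularisers allow logistic regression to learn when the number $m$ of features is exponential in the sample size $n$. The features are independent standard Gaussians, and the labels follow a logistic model with fixed sparse weights. Error means the excess logloss of the global optimum at the best regularisation parameter. For $m=e^{\gamma n}$ with $\gamma>0$ small, the error vanishes in exactly two cases: the constrained estimator with $q\le 1/2$, and $q=1$ when the relevant weights have equal magnitudes. In both cases it is $O(1/n)$, and in the second we find the exact threshold for $\gamma$. For $(\log n)^4\le\log m=o(n)$ we determine the order of the error, up to an additive $1/n$, for every $q<1$, and for $q=1$ with equal magnitudes. The latter rate is $\min\{n^{-1}\log m,\ n^{-1/4}(\log m)^{-3/4}\}$. Thus, beyond $\log m=n^{3/7}$, further irrelevant features help $L_1$, and it eventually overtakes every fractional-norm penalty, even when a single feature is relevant.

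## 1 $L_q$-Regularised Logistic Regression

Let $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^m\times\{-1,1\}$ be independent labelled examples. Write $\ell(z)=\log(1+e^{-z})$ and $F(w)=\sum_j\ell(y_jw\cdot x_j)$. For $q>0$, regularised logistic regression has a constrained form,

$$\min_w F(w)\quad\text{subject to}\quad\|w\|_q\le A,\tag{1}$$

and a penalised form,

$$\min_w\ F(w)+\alpha\|w\|_q^q.\tag{2}$$

Ng [10] proved that for $q=1$ the sample complexity is logarithmic in $m$. Kabán and Durrant [7] extended the bound to $q<1$. In experiments with up to 3000 features, they found fractional norms clearly better than $L_1$ when very few features are relevant.

These bounds multiply $\log m$ by a power of the inverse accuracy, so they give no vanishing error when $m=e^{\gamma n}$. The same holds for the sharper rates found since, which are of order $(\log m)/n$ for a fixed number of relevant features [1,9], and $((\log m)/n)^{1-q/2}$ for linear regression over an $L_q$ ball [11]. For least squares, the shrinkage bias of the lasso persists under data-driven tuning [4], and extra noise features can worsen its best-case performance [6]. Precise comparisons between exponents have been made for $m$ proportional to $n$ [18].

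The work closest to ours concerns benign overfitting. Wang, Donhauser and Yang [16] showed that minimum $L_1$-norm interpolation of noisy Gaussian data has squared error of order $1/\log(m/n)$. Stojanovic, Donhauser and Yang [13] obtained the same order for the squared angular error of the maximum $L_1$-margin classifier. Both results treat the limit $\alpha\to0$ and require $\log m=O(n^{1/5})$.

This leaves a question suggested by the title of [7]. If the irrelevant features really are exponentially many, which exponents still learn, and is $q<1$ still the better choice? We answer it for Gaussian data, by analysing the whole regularisation path.

## 2 Analysis

Throughout, $x\sim N(0,I_m)$ and $p(y|x)=1/(1+e^{-yw^*\cdot x})$. The target $w^*$ has $r\ge1$ nonzero entries, whose number and values do not depend on $n$. By symmetry we take them to be the first $r$ entries, and positive. We call the target *balanced* if they all equal some $K$. This includes every target with one relevant feature. Put

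$$L=\log m,\qquad\lambda=\sqrt{L/n}.$$

We let $n\to\infty$, and always assume that $L\ge(\log n)^4$ and $L/n\to\gamma\in[0,\infty)$.

Unmarked norms are Euclidean. Positive constants $c,C$ depend only on $q,w^*,\gamma$, and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one. We write $X\asymp_P a$ when $X/a$ and $a/X$ are both bounded in probability.

The excess logloss is $\mathcal E(w)=E\ell(yw\cdot x)-E\ell(yw^*\cdot x)$. It is convex and 1-Lipschitz, and its Hessian lies between $cI$ and $I/4$ on the unit ball around $w^*$. Hence

$$\mathcal E(w)\asymp\psi(\|w-w^*\|),\qquad\psi(d)=\min(d^2,d).\tag{3}$$

Let $\mathcal E^*$ be the infimum of $\mathcal E(w)$ over all values of the regularisation parameter and all global minimisers $w$ of the problem considered. A lower bound on $\mathcal E^*$ therefore applies to every method of tuning. For $q\ge1$, convex duality shows that (1) and (2) give the same $\mathcal E^*$.

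**Theorem 1.** *Let $\gamma>0$.*

*(a) Let $q=1$, let the target be balanced, and put $\gamma^*=\frac12(E[yx_1])^2$, where $x_1$ denotes the first feature. If $\gamma<\gamma^*$, then $\mathcal E^*=O_P(1/n)$. If $\gamma>\gamma^*$, then w.h.p. every solution, for every $\alpha>0$, gives weight zero to all relevant features.*

*(b) For $q\le1/2$ there is $\gamma_0(q,w^*)>0$ such that the constrained form has $\mathcal E^*=O_P(1/n)$ whenever $\gamma<\gamma_0$.*

*(c) W.h.p. $\mathcal E^*\ge c$ in each of the following cases: the penalised form with $q\ne1$; the constrained form with $q>1/2$, $q\neq1$; and $q=1$ with an unbalanced target.*

**Theorem 2.** *Let $\gamma=0$. Then $\mathcal E^*+1/n\asymp_P\rho+1/n$, where*

$$\rho=\begin{cases}\min\{L/n,\ n^{-1/4}L^{-3/4}\}&q=1,\text{ balanced target},\\ (L/n)^{2-q}&q<1,\text{ penalised form},\\ (L/n)^{q/(2q-1)}&1/2<q<1,\text{ constrained form},\\ 0&q\le1/2,\text{ constrained form}.\end{cases}\tag{4}$$

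Both theorems are proved in the Appendix, using two lemmas from Section 3.

The best parameter need not be known in advance. The proofs show that each upper bound holds for every minimiser at some parameter value in the grid $\{j/n:1\le j\le n^3\}$. Suppose we choose from this grid by logloss on $n$ hold-out examples. For a candidate $w$ at distance $d$ from $w^*$, its average hold-out loss minus that of $w^*$ has mean $\mathcal E(w)$ and sub-Gaussian fluctuations of scale $d/\sqrt n$. A union bound and (3) show that hold-out validation attains every upper bound above, up to an additive $O_P((\log n)/n)$.

**Comments.** Take a balanced target and $\log m=n^\nu$, with $0<\nu<1$. The error of $L_1$ is largest at $\nu=3/7$, where it has order $n^{-4/7}$, and it falls towards $1/n$ as $\nu$ increases further. The fractional penalty is polynomially better than $L_1$ below

$$\nu=\frac{7-4q}{11-4q},$$

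and polynomially worse above it. For $q=1/2$ the ranking reverses at $\nu=5/9$. So the advantage observed in [7] holds asymptotically in moderate dimension, but is lost before $m$ becomes exponential in $n$.

The theorems also show that (1) and (2) are statistically different for $q<1$. There is no conflict with minimax lower bounds, which allow the relevant weights to shrink with $n$.

## 3 The Role of the Irrelevant Weights

Split $w=(\theta,v)$ into relevant and irrelevant coordinates, so that $w^*=(\theta^*,0)$. Split the matrix with rows $y_jx_j$ accordingly as $[U\ Z]$, with columns $U_i$ and $Z_i$. The rows $u_j$ of $U$ are independent copies of a vector $u\in\mathbb R^r$. The matrix $Z$ is standard Gaussian and independent of $U$.

Let $h_0(z)=1/(1+e^z)=-\ell'(z)$. The *residual* of $w$ is the vector $h=h_0(U\theta+Zv)$, computed entrywise, and $\nabla F(w)=-(U^Th,Z^Th)$. We write $h^*$ for the residual of $w^*$.

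We use two standard facts, verified in the Appendix. W.h.p., for all $v$ and $p$,

$$\|Zv\|\le3\sqrt n\,\|v\|+\sqrt{2L}\,\|v\|_1,\tag{5}$$

$$\|Z^Tp\|_\infty\ge(1-o(1))\sqrt{2L}\,\|p\|.\tag{6}$$

In particular, all columns of $Z$ have norm at most $C\sqrt n$. W.h.p. we also have $\|U\|_{\rm op}\le C\sqrt n$.

### 3.1 Case $q<1$: Overfitting Is Always Paid For

Under a fractional norm, the irrelevant weights cannot move the training margins by more than a constant times their effect on test margins.

**Lemma 1.** *Let $q<1$, and assume (5) and (6). Every global minimiser of (1) or (2) satisfies $\|Zv\|\le C\sqrt n\,\|v\|$.*

*Proof.* The vector $v$ has the least $L_q$ norm among all $v'$ with $Zv'=Zv$. For (2) this is immediate. For (1), a cheaper $v'$ would give a minimiser in the interior of the constraint set. There $Z^Th=0$, which contradicts (6).

We now represent $e=Zv$ greedily. By (6), some column has $|Z_i\cdot e|\ge\sqrt L\|e\|$. Subtracting that column with coefficient $\pm c\lambda\|e\|/\sqrt n$ multiplies $\|e\|^2$ by at most $1-c\lambda^2$. Repeating this and summing a geometric series gives

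$$\|v\|_q^q\le C\lambda^{q-2}s^q,\qquad s=\|Zv\|/\sqrt n.$$

This is the $L_q$ quotient property of Saab and Yılmaz [12]; see [17] for $q=1$. By Hölder's inequality,

$$\lambda\|v\|_1\le\big(\lambda^{2-q}\|v\|_q^q\big)^{1/(2-q)}\,\|v\|^{(2-2q)/(2-q)}.\tag{7}$$

So (5) gives $s\le3\|v\|+Cs^{q/(2-q)}\|v\|^{(2-2q)/(2-q)}$. As $q<1$, this implies $s\le C\|v\|$. ∎

### 3.2 Case $q=1$: Overfitting Can Cancel Shrinkage

We first motivate the definitions informally. The $L_1$ norm can spread weight over many columns that correlate with $h$, which produces $Zv\approx\tau h$ with $\|v\|$ small. This is the mechanism of [13,16]. The residual at margin $z$ then becomes the unique solution $h_\tau(z)\in(0,1)$ of

$$h_\tau(z)=h_0\big(z+\tau h_\tau(z)\big),\qquad\tau\ge0.\tag{8}$$

It is the negative derivative of a Moreau envelope of $\ell$, an object familiar from [14,19]. It is smooth, and $1/4$-Lipschitz in each of $z$ and $\tau$.

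For a balanced target, define

$$\Theta(b,\tau)=\frac{E[u_1h_\tau(b\mathbf 1\cdot u)]}{\big(E\,h_\tau(b\mathbf 1\cdot u)^2\big)^{1/2}},\tag{9}$$

where, inside expectations, $u_1$ is the first coordinate of $u$. The optimality conditions at $\theta=b\mathbf 1$ suggest $\Theta(b,\tau)\approx\sqrt2\lambda$. At $\tau=0$ this forces $b<K$, which is the usual shrinkage. The next lemma shows that a suitable $\tau>0$ restores $b=K$.

**Lemma 2.** *We have $\partial_b\Theta(K,0)<0$, and $\Theta(K,\tau)=c_1\tau^2+O(\tau^3)$ as $\tau\to0$, with $c_1>0$. As $\tau\to\infty$, $\Theta(K,\tau)\to Eu_1=\sqrt{2\gamma^*}$.*

*Proof.* Let $z=\theta^*\cdot u$ and $g=h_0(z)$. The density of $z$ is $2(1-g)$ times a centred Gaussian density. By exchangeability, $E[u_1f(z)]=E[zf(z)]/(rK)$. Expanding (8) gives, uniformly in $z$,

$$h_\tau(z)=g-\tau g^2(1-g)+\tfrac12\tau^2g^3(1-g)(3-4g)+O(\tau^3).$$

The function $V=g(1-g)$ is even in $z$, and

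$$(1-g)h_\tau(z)=V-\tau V^2+\tfrac12\tau^2V^2(4V-g)+O(\tau^3).$$

Only the odd part contributes to $E[zh_\tau(z)]$. Its leading term is $\frac12\tau^2V^2(\frac12-g)$, which has the sign of $z$. This proves the expansion of $\Theta(K,\tau)$.

The numerator of (9) vanishes at $(K,0)$, and its $b$-derivative there is $E[(\mathbf 1\cdot u)^2h_0'(z)]/r<0$.

Finally, $z\mapsto\tau h_\tau(z)$ is 1-Lipschitz and $\tau h_\tau(0)\to\infty$. Hence $h_\tau(z)/h_\tau(0)\to1$ in mean square, which gives the limit. ∎

By the implicit function and mean value theorems, for small $\tau,s\ge0$ the equation $\Theta(b,\tau)=s$ has a continuous solution $b(\tau,s)$ with

$$|b-K|\le C(s+\tau^2),\qquad\text{and}\qquad K-b\ge cs\ \text{ if }\tau^2\le cs.\tag{10}$$

That overfitting inflates logistic coefficients is known for unregularised estimates with $m$ proportional to $n$ [14]. Here the inflation is of second order in $\tau$, so cancelling a shrinkage of order $\lambda$ needs $\tau\asymp\sqrt\lambda$. We shall show that this costs $\|v\|^2\asymp\tau/L$, which is the term $n^{-1/4}L^{-3/4}$ in (4).

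## 4 Conclusions

For Gaussian features and a balanced target, the comparison between optimally tuned $L_1$ and $L_{q<1}$ penalties reverses as the dimension grows. A fractional penalty shrinks less, but gains nothing in order of error from the irrelevant features. The $L_1$ penalty uses them to cancel its shrinkage, and reaches the parametric rate for $m=e^{\gamma n}$ whenever $0<\gamma<\gamma^*$. A fractional constraint with $q\le1/2$ also reaches this rate for small $\gamma$, and does not need balance.

**A Word about Scope.** The results are asymptotic, and concern global optima without refitting. They do not describe the local optima returned by the variational method of [7]. We have not found the best $\gamma_0$ in Theorem 1(b), or the tight $L_1$ rate for unbalanced targets when $\gamma=0$. The proofs rely on Gaussianity, and benign overfitting of $L_1$ interpolation is known to fail for some other distributions [3].

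## Appendix: Proofs of Theorems 1 and 2

We first establish a curvature bound for $F$. Together with Lemma 1, it settles $q<1$. For $q=1$ we compare the solution with a reference point built from $h_\tau$, and then move that point along the regularisation path. By (3), it suffices throughout to estimate $\|w-w^*\|$.

Fix a failure probability $\delta>0$. Constants written $c_\delta,C_\delta$ may also depend on $\delta$, and $n$ is taken sufficiently large.

### A.1 Preliminaries

Let $\zeta\sim N(0,1)$. We use the bound $E(|\zeta|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Define $t(k)$ by

$$(m-r)\,P(|\zeta|>t(k))=k.$$

Uniformly for $1\le k\le n^2$, we have $(1-o(1))\sqrt{2L}\le t(k)\le\sqrt{2L}$.

*Proof of (5).* Consider the process $p\cdot Zv-\sqrt{2L}\|v\|_1$ on $\|p\|=1$, $\|v\|\le1$. Replacing $p\cdot Zv$ by $g\cdot p+g'\cdot v$, with $g,g'$ independent standard Gaussian vectors, keeps the means and does not decrease the variances of increments. By the Sudakov–Fernique inequality [2], it does not decrease the expected supremum. That expectation is therefore at most

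$$\sqrt n+E\big\|(|g'|-\sqrt{2L})_+\big\|\le\sqrt n+1.$$

The supremum is 1-Lipschitz in $Z$, so Gaussian concentration gives (5).

*Proof of (6).* For a fixed unit vector $p$, we have $P(\|Z^Tp\|_\infty\le t(n^2))\le e^{-n^2}$. Take a union bound over a $1/n$-net of the sphere, of size at most $(3n)^n$, and use $\max_i\|Z_i\|\le C\sqrt n$.

*Reference points.* Fix $T>0$, with $T=1$ unless stated otherwise. A reference point is a pair $(\bar\theta,\tau)$ with $\|\bar\theta\|\le2\|\theta^*\|$ and $0\le\tau\le T$. Put $\bar h=h_\tau(U\bar\theta)$ and $J=\{j:\|u_j\|\le1\}$. With probability at least $1-\delta$, for all reference points, all $\Delta\in\mathbb R^r$ and all $\beta\in\mathbb R$,

$$\big\|U^T\bar h-nE[u\,h_\tau(\bar\theta\cdot u)]\big\|+\big|\|\bar h\|^2-nE\,h_\tau(\bar\theta\cdot u)^2\big|\le C_\delta\sqrt n,\tag{11}$$

$$\|(U\Delta+\beta\bar h)_J\|_1\ge cn(\|\Delta\|+|\beta|).\tag{12}$$

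For (11), a class that is Lipschitz in a bounded finite-dimensional parameter, with square-integrable Lipschitz constant, is Donsker [15, Ex. 19.7].

For (12), normalise $\|\Delta\|+|\beta|=1$. A class that is continuous in a compact parameter, with integrable envelope, obeys the uniform law of large numbers [15, Ex. 19.8]. The limiting expectation is positive, since $u$ has a positive density and $u\cdot\Delta+\beta h_\tau(\bar\theta\cdot u)$ does not vanish identically on the unit ball. Compactness makes this uniform.

We condition on such a $U$. Note that (12) gives $|J|\ge cn$ and $\|\bar h\|\asymp\sqrt n$. The next lemma is a weighted restricted eigenvalue bound, in the spirit of [5].

**Lemma 3.** *There is $c_0>0$ with the following property. Fix a reference point and weights $\omega_i\ge0$ with $\sum_ie^{-\omega_i^2/2}\le c_0n$. If $G$ is a standard Gaussian matrix, then with probability at least $1-e^{-cn}$, for all $\Delta,\beta,v$,*

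$$c(\|\Delta\|+|\beta|+\|v\|)\le\frac1n\|(U\Delta+\beta\bar h+Gv)_J\|_1+\frac C{\sqrt n}\sum_i\omega_i|v_i|.\tag{13}$$

*Proof.* Let $\Phi=\|(U\Delta+\beta\bar h+Gv)_J\|_1$. By homogeneity, it suffices to show $\Phi\ge cn$ on the set where $\|\Delta\|+|\beta|+\|v\|=1$ and $\sum_i\omega_i|v_i|\le\sqrt{c_0n}$.

By Jensen's inequality and symmetry, $E\Phi$ is at least the left side of (12), and also at least $|J|\,\|v\|\,E|\zeta|$. So $E\Phi\ge cn$, with $c$ independent of $c_0$.

On the same set, a standard Gaussian vector $g$ satisfies $g\cdot v\le\sum_i\omega_i|v_i|+\|(|g|-\omega)_+\|$. Hence $E\sup g\cdot v\le2\sqrt{c_0n}$. Symmetrisation and the contraction inequality [8] give

$$E\sup(E\Phi-\Phi)\le C\sqrt n+C\sqrt{c_0}\,n.$$

This supremum is $\sqrt n$-Lipschitz in $G$. Choose $c_0$ small and apply Gaussian concentration. ∎

Let $\bar z=U\bar\theta+\tau\bar h$, so that $h_0(\bar z)=\bar h$ by (8). For $e\in\mathbb R^n$ define

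$$B(e)=\sum_j\big[\ell(\bar z_j+e_j)-\ell(\bar z_j)+\bar h_je_j\big],\qquad D(e)=\|e_J\|_1/n.$$

Every summand is nonnegative. For $j\in J$, $\bar z_j$ is bounded, so the summand is at least a constant times the Huber function of $e_j$. That function is convex and comparable to $\psi(|e_j|)$. Jensen's inequality and $\ell''\le1/4$ give

$$cn\,\psi(D(e))\le B(e)\le\|e\|^2/8.\tag{14}$$

### A.2 The Exponents $q\ne1$

Write $d=\|w-w^*\|$.

**Upper bounds for $q<1$.** Use the reference point $(\theta^*,0)$, for which $\bar h=h^*$. The score has mean zero, so $\|U^Th^*\|\le C_\delta\sqrt n$. W.h.p. $\|Z^Th^*\|_\infty\le2\sqrt{nL}$. Apply (14), and (13) with $G=Z$, $\beta=0$ and $\omega_i=\sqrt{2L}$. Since $\psi(s+s')\le4\psi(s)+4s'$, we obtain, for all $w$,

$$\frac{F(w)-F(w^*)}n\ge c\,\psi(d)-\frac{C_\delta d}{\sqrt n}-C\lambda\|v\|_1.\tag{15}$$

We also have $\|\theta^*\|_q^q-\|\theta\|_q^q\le Cd$.

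In the constrained form, take any $A\in[\|w^*\|_q,\|w^*\|_q+1/n]$. A minimiser has $F(w)\le F(w^*)$, $d\le2A$ and $\|v\|_1\le\|v\|_q\le C(d+1/n)^{1/q}$. So either $d\le1/n$, or

$$d^2\le C_\delta d/\sqrt n+C\lambda d^{1/q}.$$

If $q\le1/2$, the last term is at most $C\lambda d^2$. It can be absorbed once $\lambda$ is below a constant depending only on $q$ and $w^*$, giving $d\le C_\delta/\sqrt n$. If $q>1/2$, we get $d\le C_\delta(n^{-1/2}+\lambda^{q/(2q-1)})$.

In the penalised form with $\gamma=0$, take $\alpha=Mn\lambda^{2-q}$ for a large constant $M$, and put $S=\lambda^{2-q}\|v\|_q^q$. Comparison with $w=0$ gives $S\le1/M$. By (7), the last term of (15) satisfies

$$C\lambda\|v\|_1\le\tfrac c2\psi(d)+MS.$$

For $\|v\|\le1$ this is Young's inequality, and for $\|v\|>1$ it follows from $S\le1/M$. Comparison with $w^*$ now gives $\psi(d)\le C_\delta(n^{-1/2}+\lambda^{2-q})d$. Hence $d\le C_\delta(n^{-1/2}+\lambda^{2-q})$.

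**Lower bounds for $q<1$.** Consider any global minimiser with $d$ below a small constant, and let $h$ be its residual. Lemma 1 gives $\|h-h^*\|\le C\sqrt n\,d$. Therefore $\|h\|\ge c\sqrt n$, and

$$\Gamma:=|U_1\cdot h|/n\le Cd+C_\delta/\sqrt n.\tag{16}$$

By (6), some $i$ has $|Z_i\cdot h|\ge c\lambda n$. Moving $v_i$ by $a>0$ in the descent direction increases $\|w\|_q^q$ by at most $a^q$.

In the penalised form, optimality gives $0\le-c\lambda a+Ca^2+(\alpha/n)a^q$. Taking $a$ to be a small multiple of $\lambda$ yields $\alpha/n\ge c\lambda^{2-q}$. Stationarity in $\theta_1$ reads $U_1\cdot h=\alpha q\theta_1^{q-1}$. Thus $\Gamma\ge c\lambda^{2-q}$.

In the constrained form with $q>1/2$, decrease $\theta_1$ by a small $s>0$ and take $a=(cs)^{1/q}\le s$. This move is feasible, so

$$0\le s\Gamma-c\lambda s^{1/q}+Cs^2.$$

Put $s=\varepsilon\lambda^{q/(2q-1)}$. Then $\Gamma\ge(c\varepsilon^{1/q-1}-C\varepsilon)\lambda^{q/(2q-1)}$. The coefficient is positive for small $\varepsilon$, because $1/q-1<1$.

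Combined with (16), these bounds prove all the lower bounds for $q<1$ in both theorems.

**The case $q>1$, $\gamma>0$.** Stationarity gives $q\alpha|v_i|^{q-1}=|Z_i\cdot h|$ and $q\alpha|\theta_1|^{q-1}=|U_1\cdot h|$. By (6), $\|Z^Th\|_\infty\ge c\sqrt n\|h\|\ge c|U_1\cdot h|$. Hence $\|v\|\ge c|\theta_1|$, which forces $d\ge c$.

### A.3 A Comparison Lemma for $q=1$

In A.3–A.5 the target is balanced. Put $k_0=(\log n)^6$.

**Lemma 4.** *There is $\kappa\in(0,1)$, depending on $\delta$ and $T$, with the following property. Fix $M\ge1$. Let $(b\mathbf 1,\tau)$ be a reference point with $b\ge K/2$, and suppose that*

$$\Theta(b,\tau)=t/\sqrt n,\qquad\max(k_0,\tau n/M)\le k\le\kappa n,\qquad t(k)\le t\le3\sqrt L,$$

*with $t=t(k)$ if $\tau>0$. Put*

$$\alpha=t\|\bar h\|,\qquad\sigma^2=\frac k{nL}+\frac1n.$$

*Given $U$, with probability at least $1-e^{-c(\log n)^2}$, every $w$ whose objective in (2) is within $1$ of the minimum satisfies the following. The constants $C_\delta$ here may depend on $M$.*

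*(i) $\|\theta-b\mathbf 1\|+\|v\|\le C_\delta\sigma$.*

*(ii) If $t=3\sqrt L$, then $\|v\|_1\le C_\delta\sigma^2/\lambda$.*

*(iii) If $4\tau n\le k\le8\tau n$ and $k\ge C_\delta L$, then $\|v\|^2\ge c\tau/L$.*

*Proof.* Let $\hat h=\bar h/\|\bar h\|$ and $z=Z^T\hat h$. Take an independent standard Gaussian vector $z'$. Then $G=Z-\hat h(z-z')^T$ is standard Gaussian and independent of $z$. Define

$$\omega_i=t(t-|z_i|)_+,\qquad\chi_i=t(|z_i|-t)_+,\qquad I=\{i:\chi_i>1\}.$$

*Step 1: features near the threshold.* For any fixed $\varepsilon>0$, with the required probability,

$$\sum_ie^{-\varepsilon^2\omega_i^2/2}\le C(\varepsilon)k,\qquad\sum_i\chi_i^2\le3k,\qquad|I|\ge k/4\ \text{ if }t=t(k).\tag{17}$$

Indeed, with $\varphi$ the standard normal density, the first sum has mean at most

$$k+2m\varphi(t)\int_0^\infty e^{ts-\varepsilon^2t^2s^2/2}\,ds\le C(\varepsilon)k.$$

When $t=t(k)$, the count $|I|$ has mean $(e^{-1}+o(1))k$. Both are sums of independent $[0,1]$ variables, so Chernoff bounds apply.

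For the second sum, $P(\chi_i>s)\le ke^{-s}/(m-r)$. Thus all $\chi_i\le k^{1/3}$, except with probability $ke^{-k^{1/3}}$. The truncated squares have total mean at most $2k$ and total variance at most $24k$. Bernstein's inequality gives failure probability $e^{-ck^{1/3}}$, and $k^{1/3}\ge(\log n)^2$.

*Step 2: expanding the objective.* Put $\Delta=\theta-b\mathbf 1$, $e=U\Delta+Zv-\tau\bar h$ and $\xi=U^T\bar h-\alpha\mathbf 1$. By (11), the equation for $\Theta$, and $t\le C\sqrt n$, we have $\|\xi\|\le C_\delta\sqrt n$. Let $O_0=\sum_j\ell(\bar z_j)+\tau\|\bar h\|^2+\alpha rb$. Since $\|\theta\|_1\ge\mathbf 1\cdot\theta$,

$$F(w)+\alpha\|w\|_1-O_0\ge B(e)-\xi\cdot\Delta+\|\bar h\|\big(t\|v\|_1-z\cdot v\big),\tag{18}$$

with equality when $\Delta=0$.

*Step 3: a competitor.* Take $\Delta=0$. If $\tau=0$, take $v^\circ=0$. Otherwise let $v_i^\circ=\eta\,{\rm sign}(z_i)$ on $I$ and zero elsewhere, with $\eta$ chosen so that $z\cdot v^\circ=\tau\|\bar h\|$. As $|z_i|>t+1/t$ on $I$,

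$$\|v^\circ\|^2\le\frac{4\tau^2\|\bar h\|^2}{t^2k},\qquad t\|v^\circ\|_1-z\cdot v^\circ\le-\frac{\tau\|\bar h\|}{2t^2}.$$

For this point, $e$ is the projection of $Gv^\circ$ orthogonal to $\hat h$. Since $v^\circ$ is independent of $G$, we have $\|e\|^2\le2n\|v^\circ\|^2$ with probability $1-e^{-cn}$. By (14) and (18), the minimum of the objective is at most

$$O_0+R,\qquad R=\frac{\tau\|\bar h\|^2}{t^2}\Big(\frac{\tau n}k-\frac12\Big)\le CM^2n\sigma^2.$$

*Step 4: near-minimisers.* Let $N=\sum_i\omega_i|v_i|$. By (17), $t\|v\|_1-z\cdot v\ge(N-\sqrt{3k}\|v\|)/t$. Also $\|\bar h\|/t\asymp1/\lambda$. So (18) gives, for every near-minimiser,

$$B(e)+cN/\lambda\le1+R+C_\delta\sqrt n\|\Delta\|+C\sqrt{nk/L}\,\|v\|.\tag{19}$$

Put $\bar d=\|\Delta\|+\|v\|$ and $D=D(e)$. Dividing by $n$,

$$\psi(D)+N/\sqrt{nL}\le CM^2\sigma^2+C_\delta\sigma\bar d,\tag{20}$$

where this $C_\delta$ does not depend on $M$ or $\varepsilon$.

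We have $e=U\Delta+\beta\bar h+Gv$ for some real $\beta$. Provided $C(\varepsilon)\kappa\le c_0$, Lemma 3 applies conditionally on $z$, with weights $\varepsilon\omega_i$. It gives

$$c\bar d\le D+C\varepsilon N/\sqrt n\le D+C\varepsilon\sqrt L\,\sigma\,(M^2\sigma+C_\delta\bar d).$$

Now $L\sigma^2=k/n+\lambda^2\le C$. Choose $\varepsilon$ small enough to absorb the last term, and then choose $\kappa$. Neither choice depends on $M$.

We obtain $\bar d\le C_\delta(D+\sigma)$, so (20) gives $\psi(D)\le C_\delta\sigma(\sigma+D)$. As $\sigma\to0$, it follows that $D\le C_\delta\sigma$. This proves (i), and also gives $N\le C_\delta\sqrt{nL}\,\sigma^2$.

For (ii), $\|z\|_\infty\le2\sqrt L$ except with probability $1/m$. Then every $\omega_i\ge3L$, so $\|v\|_1\le N/(3L)$.

For (iii), the hypotheses give $R\le-ck/L$, while (i) gives $\sqrt n\|\Delta\|\le C_\delta\sqrt{k/L}$. The left side of (19) is nonnegative. So for $k/L$ sufficiently large, $\sqrt{nk/L}\,\|v\|\ge ck/L$. That is, $\|v\|^2\ge ck/(nL)\ge c\tau/L$. ∎

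If $\alpha\asymp\sqrt{nL}$ and $|\alpha'-\alpha|\le1/n$, then every minimiser at $\alpha'$ is a near-minimiser at $\alpha$. This is because minimisers at either value have $L_1$ norm at most $Cn/\alpha$, by comparison with zero. Lemma 4 therefore covers all such $\alpha'$ at once.

### A.4 Proof of Theorem 2 for $q=1$

Here $\lambda\to0$ and $\rho=\min(\lambda^2,\sqrt\lambda/L)$.

**Upper bound.** First take $\tau=0$, $k=k_0$, $t=3\sqrt L$ and $b=b(0,3\lambda)$. Then $\sigma=o(\lambda)$, so (10) and Lemma 4(i) give $\|w-w^*\|\le C\lambda$.

Alternatively, take $b=K$, $k=n\sqrt\lambda$ and $t=t(k)$. By Lemma 2, the equation $\Theta(K,\tau)=t/\sqrt n$ has a solution $\tau\asymp\sqrt\lambda$. Lemma 4(i) gives $\|w-w^*\|^2\le C_\delta(\sqrt\lambda/L+1/n)$.

**Lower bound.** Fix a small constant $\tau_0\le\kappa/8$. We follow a continuous path of parameters in two stages:

1. Keep $\tau=0$ and $k=k_0$, and lower $t$ from $3\sqrt L$ to $t(k_0)$.
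2. Raise $\tau$ from $0$ to $\tau_0$, with $k=4\tau n+k_0$ and $t=t(k)$.

Throughout, $b=b(\tau,t/\sqrt n)$. The value $\alpha=t\|\bar h\|\asymp\sqrt{nL}$ varies continuously, from an initial value $\alpha_1$ to a final value $\alpha_2<\alpha_1$.

*Case $\alpha_2\le\alpha\le\alpha_1$.* Choose $O(n^2)$ points of the path, including its ends, whose values of $\alpha$ form a $1/n$-net of this interval. The choice depends only on $U$. W.h.p. Lemma 4 holds at all of these points. Put $\tau_1=c_\delta L\rho=c_\delta\min(L\lambda^2,\sqrt\lambda)$, with $c_\delta$ small.

If $\tau\le\tau_1$, then (10) gives $K-b\ge c\lambda$, while $\sigma^2\le(4c_\delta+o(1))\lambda^2$. By (i), $\|\theta-\theta^*\|\ge c\lambda$.

If $\tau>\tau_1$, then $\tau n\ge c_\delta\min(L^2,n^{3/4}L^{1/4})$. This is of larger order than both $k_0$ and $L$. By (iii), $\|v\|^2\ge c\tau_1/L$, which is a constant multiple of $\rho$.

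*Case $\alpha>\alpha_1$.* At $\alpha_1$, statements (i) and (ii) give $\|w\|_1\le rb+o(\lambda)\le rK-c\lambda$. The $L_1$ norm of the minimisers is nonincreasing in $\alpha$. Hence $\|\theta-\theta^*\|\ge c\lambda$ for every larger $\alpha$.

*Case $\alpha<\alpha_2$.* By (10) and the expansion of $h_\tau$, at the end of the path

$$E\,h_{\tau_0}(b\mathbf 1\cdot u)^2\le E\,h_0(\theta^*\cdot u)^2-c\tau_0+C(\tau_0^2+\lambda).$$

So at that point $\|\bar h\|\le\|h^*\|-c_\delta\sqrt n$. The residual $h$ of a minimiser at $\alpha$ satisfies $\|Z^Th\|_\infty\le\alpha\le\sqrt{2L}\|\bar h\|$. By (6), $\|h\|\le(1+o(1))\|\bar h\|$, and therefore $\|h-h^*\|\ge c_\delta\sqrt n$.

The signed columns in the support of $v$ all lie on the affine hyperplane $\{p:p\cdot h=\alpha\}$. Almost surely there are at most $n$ of them, so $\|v\|_1\le\sqrt n\|v\|$. Then (5) gives $\|h-h^*\|\le C\sqrt{nL}\,\|w-w^*\|$. We conclude that $\|w-w^*\|^2\ge c_\delta/L\ge c_\delta\rho$.

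Together with A.2, this proves Theorem 2.

### A.5 Proof of Theorem 1(a)

Let $0<\gamma<\gamma^*$. By Lemma 2, we can choose $T$ with $\Theta(K,T)>\sqrt{2\gamma}$. Take $b=K$, $k=\kappa n$ and $t=t(k)$. Since $t/\sqrt n\to\sqrt{2\gamma}$, some $\tau\in(0,T)$ solves $\Theta(K,\tau)=t/\sqrt n$. Lemma 4(i), with $M=\max(1,T/\kappa)$, gives

$$\|w-w^*\|^2\le C_\delta(1/L+1/n)\le C_\delta/n.$$

Now let $\gamma>\gamma^*$, and take any $\alpha>0$. Minimise (2) under the restriction $\theta=0$, and let $h$ be the residual. We have $\ell(z)=\max_{0\le s\le1}(H(s)-sz)$, where $H$ is the binary entropy. By duality, $h$ maximises $\sum_jH(h_j)$ over $[0,1]^n$ subject to $\|Z^Th\|_\infty\le\alpha$.

W.h.p. $\|Z^T\mathbf 1\|_\infty\le\sqrt{2Ln}$. Put $s=\alpha/\sqrt{2Ln}$. If $s\ge1/2$, then $h=\mathbf 1/2$. Otherwise $s\mathbf 1$ is feasible, and concavity of $H$ shows that the average entry of $h$ is at least $s$. On the other hand, (6) gives $\|h\|\le(1+o(1))s\sqrt n$. In both cases

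$$\big\|h/\|h\|-\mathbf 1/\sqrt n\big\|=o(1),$$

uniformly in $\alpha$. For each relevant feature $i$, it follows that

$$|U_i\cdot h|=\big(\sqrt{2\gamma^*}+o(1)\big)\sqrt n\,\|h\|<\|Z^Th\|_\infty\le\alpha.$$

So the restricted solution satisfies the optimality conditions of the full problem, strictly in the relevant coordinates. All minimisers have the same residual, because $\ell$ is strictly convex. Hence all of them have $\theta=0$.

### A.6 Proof of Theorem 1(c) for Unbalanced Targets

Choose $p\in\mathbb R^r$ with $p\cdot\theta^*=0$ and $p\cdot\mathbf 1=1$. Then $p\cdot u$ is centred and independent of $\theta^*\cdot u$. By the uniform law of large numbers on $\tau\in[0,\infty]$, with $h_\infty=0$, we have w.h.p.

$$Up\cdot\mathbf 1=o(n),\qquad\sup_{\tau\ge0}|Up\cdot h_\tau(U\theta^*)|=o(n).\tag{21}$$

Work on the events where (5), (6), (21) and $\|U\|_{\rm op}\le C\sqrt n$ hold. Suppose that, along a subsequence, there are minimisers with $\|w-w^*\|\to0$. Then $\theta>0$, so $U^Th=\alpha\mathbf 1$. With $\hat h=h/\|h\|$, inequality (6) gives

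$$Up\cdot\hat h=\alpha/\|h\|\ge c\sqrt n.\tag{22}$$

Put $e=Zv$. The optimality conditions give $e\cdot h=\alpha\|v\|_1$. By (6) and then (5),

$$e\cdot\hat h\ge(1-o(1))\sqrt{2L}\|v\|_1\ge(1-o(1))\|e\|-o(\sqrt n).$$

Hence $e=\|e\|\hat h+o(\|e\|+\sqrt n)$ in Euclidean norm. After passing to a further subsequence, one of two cases holds.

If $\|e\|=O(\sqrt n)$, the margin vector $U\theta+e$ has norm $O(\sqrt n)$, so $\|h\|\ge c\sqrt n$. With $\tau=\|e\|/\|h\|$, we have $h=h_0(U\theta^*+\tau h+o(\sqrt n))$. By (8), $h=h_\tau(U\theta^*)+o(\sqrt n)$. Then (21) contradicts (22).

If $\|e\|/\sqrt n\to\infty$, the margin vector divided by $\|e\|$ equals $\hat h+o(1)$. The entries of $\hat h$ are a decreasing function of the margins, so their empirical covariance with the margins is nonpositive. It follows that $\hat h$ is within $o(1)$ of a constant vector. Again (21) contradicts (22).

So w.h.p. $\|w-w^*\|\ge c$ for all minimisers and all $\alpha$. Together with A.2 and A.5, this proves Theorem 1. Q.E.D.
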